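# Amplification of the Aliasing Error in Natural Actor-Critic for POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run behavior of the finite-state natural actor-critic method of Cayci, He and Srikant for partially observed Markov decision processes (POMDPs). Its critic uses $m$-step temporal difference learning and has an aliasing error of order $\gamma^m$, where $\gamma$ is the discount factor. For $m=\infty$, small actor steps never decrease the value. We ask how much value can be lost when $m$ is finite. For a tabular controller with $n$ parameters, the worst-case loss is $m^{\Theta(n)}\gamma^m$, truncated at a constant. Consequently, rollouts of length $\Theta(H(n\log(nH)+\log(1/\epsilon)))$, where $H=1/(1-\gamma)$, are necessary and sufficient to keep the loss below $\epsilon$ at all times. For $\gamma$ close to one and arbitrarily large $m$, we construct a POMDP on which the noise-free method starts from a nearly optimal policy, never converges, and has long-run average value close to zero. We also show that a dead zone in the actor removes the loss.

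## 1. Introduction

A controller for a POMDP usually keeps only a finite summary of its history, so different hidden states can look alike to it. This *perceptual aliasing* biases a critic that bootstraps from the summary. Cayci, He and Srikant [6] analyzed a finite-state natural actor-critic method, FS-NAC, which limits the bias by bootstrapping only after $m$ steps. They proved that the aliasing error decays geometrically in $m$, at a rate independent of the size of the problem. They also proved that the best iterate is nearly optimal, up to an inference error that measures how much the summary forgets.

When the summary forgets a great deal, the latter bound says little. Yet this is the regime in which long rollouts are most needed. One guarantee survives there for $m=\infty$: small steps never decrease the value. This suggests the following question.

> *How long must the rollouts be to ensure that FS-NAC never gives back more than $\epsilon$ of the value it has reached?*

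One might expect the rollout length that suffices for policy evaluation to suffice here as well. We show that the required length grows faster than linearly in the number of policy parameters.

### 1.1. Main Contributions

Values are normalized to $[0,1]$. We call the largest loss from an iterate to a later iterate the *drawdown*.

• **A drawdown bound for all times.** For a tabular controller with $n$ parameters, the drawdown is at most $H(40m)^{n+2}\gamma^m$ (Theorem 4.1). The bound involves no mixing, exploration or inference condition, and does not depend on the number of hidden states.

• **Exponential amplification by the actor.** The bias of the actual $m$-step critic can cause a drawdown of $m^{n/100}\gamma^m$, truncated at a constant (Theorem 4.2). For $\gamma$ close to one, almost all of the value can be lost, within a nearly minimal number of iterations. The two theorems determine the safe rollout length up to a constant factor (Corollary 4.3).

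• **A remedy.** Skipping updates that are smaller than the aliasing error makes the value monotone for every $m$. The stationarity guarantee changes only by a constant (Proposition 4.4).

### 1.2. Related Work

**Actor-critic for POMDPs:** Lambrechts, Ernst and Mahajan [14] remove the aliasing term of [6] by showing the hidden state to the critic. Anjarlekar, Etesami and Srikant [3] prove that one-step critics suffice under filter stability. Policy improvement and gradient estimation without bootstrapping go back to [4, 10], and Kar et al. [13] bound time-averaged gradient norms for agent-state policies. In fully observed problems, a uniform critic error enters the bound for the averaged iterate with no factor depending on the number of states [1].

**Oscillation and biased gradients:** Oscillation of methods with approximate critics is well known [8, 18], as is bursting in adaptive control [2]. Gözel [9] computes how aliasing displaces the rest point of an actor-critic in a solvable example. The closest general result is due to Tadić and Doucet [16]. They bound the asymptotic fluctuation of biased gradient search by a power of the bias, with constants that depend on the objective in an unspecified way. For FS-NAC, we give an explicit bound valid at all times and prove that its exponential dependence on the dimension is necessary.

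**Techniques:** Our upper bound uses a quantitative Sard theorem in the sense of Yomdin [19], proved by the ridge-and-valley argument of D'Acunto and Kurdyka [7]. Exponentially long valleys occur in Nesterov's Chebyshev–Rosenbrock function [11]. Encoding a polynomial by repeatedly querying a forgetful agent is standard in imperfect-recall games [17]. The new part of our construction is that aliasing itself drives the policy around such a valley, against the gradient. Dead zones come from adaptive control [15].

### 1.3. Notation

We write $\Sigma(\mathsf S)$ for the simplex over a finite set $\mathsf S$ and $\mathrm{KL}$ for relative entropy. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit. Throughout, $H=1/(1-\gamma)$.

## 2. POMDPs and Finite-State Controllers

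A POMDP has finite sets $\mathsf X,\mathsf Y,\mathsf U$ of hidden states, observations and actions, with $|\mathsf U|\ge2$. It evolves by $Y_k\sim\Phi(\cdot|X_k)$ and $X_{k+1}\sim\mathcal P(\cdot|X_k,U_k)$, and pays $r(X_k,U_k)\in[0,1]$.

### 2.1. Finite-State Controllers

Fix a finite set $\mathsf Z$ of internal states and an update rule $Z_{k+1}\sim\varphi(\cdot|Z_k,Y_k,U_k)$. The *input* of the controller is $I_k=(Y_k,Z_k)$. A policy $\pi$ assigns an action distribution $\pi_i=\pi(\cdot|i)\in\Sigma(\mathsf U)$ to each input $i$. The controller is *reactive* if $|\mathsf Z|=1$.

The law of $(X_0,I_0)$ is fixed. Let $\mathsf I$ be the set of inputs reachable under policies with full support. A tabular controller has $|\mathsf I||\mathsf U|$ parameters.

### 2.2. Value Functions

The pair $S_k=(X_k,I_k)$ is the state of a Markov decision process. Let $q^\pi(x,i,u)\in[0,H]$ be its action-value function under $\pi$. Define
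$$
J(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_{k\ge0}\gamma^kr(X_k,U_k),\qquad
d^\pi(x,i)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P^\pi\big(S_k=(x,i)\big).
$$
We write $d^\pi(i)$ and $d^\pi(x|i)$ for the marginal and conditional laws. For $\pi$ with full support, put
$$
Q^\pi(i,u)=\sum_x d^\pi(x|i)\,q^\pi(x,i,u),\qquad
G(\pi)^2=\sum_i d^\pi(i)\operatorname{Var}_{\pi_i}Q^\pi(i,\cdot).
$$
Thus $G(\pi)$ is the norm of the gradient of $J$ in the Fisher metric.

## 3. Natural Actor-Critic with an $m$-Step Critic

To isolate aliasing, we consider FS-NAC with one-hot features, inactive projections, and exact solutions of both inner loops.

### 3.1. The Critic

The sampler proposed in [6] runs $\pi$ for a geometric time and starts a rollout there. Given the input $i$, the hidden state then has law $d^\pi(\cdot|i)$. The resulting $m$-step critic $Q_m^\pi$ solves
$$
Q_m^\pi(i,u)=\mathbb E^\pi\Big[\sum_{k<m}\gamma^kr(X_k,U_k)+\gamma^mQ_m^\pi(I_m,U_m)\ \Big|\ X_0\sim d^\pi(\cdot|i),\ I_0=i,\ U_0=u\Big].\tag{3.1}
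$$
The analysis in [6] writes this equation with the initial belief in place of $d^\pi(\cdot|i)$. We use the law produced by the sampler, for which $m=\infty$ gives the natural gradient of $J$.

The right side of (3.1) defines a contraction that preserves functions with values in $[0,H]$. Hence $Q_m^\pi$ is unique and takes values in $[0,H]$. With the same conditioning, the Bellman equation for $q^\pi$ gives
$$
Q_m^\pi(i,u)-Q^\pi(i,u)=\gamma^m\,\mathbb E^\pi\big[Q_m^\pi(I_m,U_m)-q^\pi(S_m,U_m)\big].\tag{3.2}
$$
In particular,
$$\|Q_m^\pi-Q^\pi\|_\infty\le\delta:=H\gamma^m.$$

### 3.2. The Actor

Starting from the uniform policy $\pi_0$, FS-NAC sets $\widehat Q_t=Q_m^{\pi_t}$ and
$$
\pi_{t+1}(u|i)\propto\pi_t(u|i)\exp\big(\eta\widehat Q_t(i,u)\big).\tag{3.3}
$$
We assume throughout that $0<\eta\le1/(4H^2)$. This includes the choice $\eta=1/\sqrt T$ of [6] for large $T$.

**Definition 3.1 (Drawdown).** The drawdown of a run is $\sup_{s\le t}\big(J(\pi_s)-J(\pi_t)\big)$. Let $\mathfrak D(n,m,\gamma)$ be its supremum over all finite POMDPs, all controllers with at most $n$ parameters, and all admissible step-sizes.

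## 4. Drawdown Bounds for FS-NAC

### 4.1. Upper Bound

**Theorem 4.1 (Drawdown under a biased critic).** Let $|\mathsf I||\mathsf U|\le n$. Run (3.3) with any critics $\widehat Q_t$ that take values in $[0,H]$ and satisfy $\|\widehat Q_t-Q^{\pi_t}\|_\infty\le H\gamma^m$. Then, for all $s\le t$,
$$
J(\pi_s)-J(\pi_t)\le\min\Big\{\tfrac12\eta H^2\gamma^{2m}(t-s),\ \ H(40m)^{n+2}\gamma^m\Big\}.
$$

The proof is in Appendix A. It shows that $J$ can decrease only at nearly critical policies, and that the values of these policies form a small set.

### 4.2. Lower Bound

**Theorem 4.2 (Amplification of the aliasing error).** For every $\epsilon\in(0,1/4]$ there are $c>0$, $m_0$ and $\gamma_0<1$ with the following property. Let $\gamma\in[1/2,1)$, $m\ge\max\{m_0,H\}$ and $n\ge50$. There is a POMDP with two actions, at most $n/2$ observations and at most $m^7$ hidden states on which reactive FS-NAC satisfies the following for every admissible $\eta$.

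(a) The sequence $J(\pi_t)$ does not converge, and
$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}J(\pi_t)\le J(\pi_0)-\min\{c,\ m^{n/100}\gamma^m\}.
$$

(b) If $\gamma\ge\gamma_0$ and $m^{n/100}\gamma^m\ge1$, then
$$
J(\pi_0)\ge1-\epsilon,\qquad\limsup_{t\to\infty}J(\pi_t)\ge1-\epsilon,\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}J(\pi_t)\le\epsilon.
$$
Moreover, $J(\pi_t)\le\epsilon$ for some $t\le m\gamma^{-(2+\epsilon)m}/\eta$.

The proof is in Appendix B.

**Discussion 1.**

1. *Mechanism.* Pairs of action probabilities act as gears. The true objective couples consecutive gears so that each turns faster than the preceding one. Almost all of the reward depends on the slowest gear. The aliasing bias exerts a tiny torque on the fastest gear, and the gear train multiplies this torque by the product of the gear ratios.

2. *Size.* For fixed $\gamma\ge\gamma_0$, part (b) needs only $O(m/\log m)$ observations. The critic is exponentially accurate at every policy. On the same POMDP, the method with $m=\infty$ keeps $J(\pi_t)\ge1-\epsilon$ forever.

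3. *Time scale.* By Theorem 4.1, a constant loss takes $\Omega(\gamma^{-2m}/(\eta H^2))$ iterations. Part (b) shows that the exponent $2$ is sharp. Thus a run of known length $T$ can be protected by letting $m$ grow like $\log T$, and this growth is necessary unless $m$ depends on $n$.

4. *Relation to [6].* The guarantee in [6] concerns the best iterate and includes the inference error, so there is no conflict. Our example has bounded concentrability (Remark B.4), no function approximation error and no sampling noise.

### 4.3. The Safe Rollout Length

Let $m^*(n,\gamma,\epsilon)$ be the least integer such that $\mathfrak D(n,m,\gamma)\le\epsilon$ for all $m\ge m^*$.

**Corollary 4.3.** There are absolute constants $c>0$, $m_0$ and $n_0$ such that, for $\gamma\in[1/2,1)$, $n\ge n_0$ and $m\ge\max\{m_0,H\}$,
$$
\min\{c,\ m^{n/100}\gamma^m\}\le\mathfrak D(n,m,\gamma)\le\min\{1,\ m^{3n}\gamma^m\}.
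$$
For $0<\epsilon<c$, with absolute implied constants,
$$
m^*(n,\gamma,\epsilon)=\Theta\Big(H\big(n\log(nH)+\log(1/\epsilon)\big)\Big).
$$

*Proof.* The first display follows from Theorem 4.2 with accuracy $1/4$ and from Theorem 4.1, taking $m_0\ge40$ and $n_0\ge50$.

Put $B=n\log(nH)+\log(1/\epsilon)$, and recall that $1/H\le\log(1/\gamma)\le2/H$. If $m\ge CHB$ for a large absolute constant $C$, then $3n\log m+\log(1/\epsilon)\le m/H$. Hence $\mathfrak D\le\epsilon$.

Conversely, let $m=\lfloor HB/500\rfloor$. For large $n_0$ we have $m\ge\max\{m_0,H,\sqrt{nH}\}$. Therefore
$$\tfrac n{100}\log m+\log(1/\epsilon)\ge B/200>2m/H,$$
and $\mathfrak D>\epsilon$. ∎

### 4.4. FS-NAC with a Dead Zone

Let $\widetilde\pi_{t+1}$ be the policy proposed by (3.3). Define $g_t(i)\ge0$ by
$$
g_t(i)^2=\frac1\eta\sum_u\big(\widetilde\pi_{t+1}(u|i)-\pi_t(u|i)\big)\widehat Q_t(i,u).
$$
The *dead-zone actor* accepts the proposal at input $i$ if $g_t(i)\ge4\delta$, and otherwise leaves $\pi_t(\cdot|i)$ unchanged. This test needs no knowledge of the model.

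**Proposition 4.4.** With critics as in Theorem 4.1, the dead-zone actor satisfies $J(\pi_{t+1})\ge J(\pi_t)$ for all $t$, and
$$
\frac1T\sum_{t<T}G(\pi_t)^2\le\frac{16}{\eta T}+66\delta^2.
$$
The original actor satisfies the displayed bound with $18$ in place of $66$.

**Discussion 2.** The two actors have essentially the same stationarity guarantee. One never loses value, while the other can lose nearly all of it. Bounds on the average gradient norm therefore cannot detect the failure in Theorem 4.2.

## 5. Conclusion

The rollout length needed to evaluate a finite-state controller does not depend on its size. The length needed to prevent FS-NAC from losing value is of order $Hn\log(nH)$, unless the actor ignores updates below the aliasing error. Our lower bound is a worst-case construction for the noise-free iteration, and its constants are not optimized. We have not determined the exact constant in the exponent of $m^{\Theta(n)}$.

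## Appendix A. Proofs of Theorem 4.1 and Proposition 4.4

### A.1. One Step of the Actor

**Lemma A.1.** Let $\pi,\pi'$ have full support. Put $\chi_i=\mathrm{KL}(\pi_i\|\pi_i')+\mathrm{KL}(\pi_i'\|\pi_i)$ and $\chi=\sum_id^\pi(i)\chi_i$. Then
$$
\Big|J(\pi')-J(\pi)-\sum_id^\pi(i)\langle\pi_i'-\pi_i,Q^\pi(i,\cdot)\rangle\Big|\le2H^2\chi.
$$
In particular, the sum is the derivative of $J$ at $\pi$ in the direction $\pi'-\pi$.

*Proof.* Write $d=d^\pi$, $d'=d^{\pi'}$ and $a(x,i)=\langle\pi_i'-\pi_i,q^\pi(x,i,\cdot)\rangle$. The performance difference lemma [12], applied to $S_k$, states that $J(\pi')-J(\pi)=\sum_sd'(s)a(s)$. We must therefore bound $\sum_s(d'-d)(s)a(s)$.

Pinsker's inequality gives $\|\pi_i'-\pi_i\|_1\le\sqrt{\chi_i}$. Hence $|a(x,i)|\le\min\{H,H\sqrt{\chi_i}/2\}$. By convexity, data processing and the chain rule for relative entropy,
$$
\|\sqrt{d'}-\sqrt d\|^2\le\mathrm{KL}(d\|d')\le(1-\gamma)\sum_k\gamma^k\sum_{l<k}\mathbb E^\pi\chi_{I_l}\le H\chi.
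$$
Now use $d'-d=(\sqrt{d'}-\sqrt d)^2+2\sqrt d(\sqrt{d'}-\sqrt d)$ and Cauchy–Schwarz:
$$
\Big|\sum_s(d'-d)(s)a(s)\Big|\le H^2\chi+2\sqrt{H\chi}\cdot\frac H2\sqrt\chi\le2H^2\chi.
$$
The last assertion follows because $\chi=O(\|\pi'-\pi\|^2)$ as $\pi'\to\pi$. ∎

**Lemma A.2.** Suppose the proposal (3.3) is accepted on a set $\mathsf A_t\subseteq\mathsf I$ and the policy is unchanged elsewhere. With $d_t=d^{\pi_t}$,
$$
J(\pi_{t+1})-J(\pi_t)\ge\eta\sum_{i\in\mathsf A_t}d_t(i)\Big(\tfrac12g_t(i)^2-\delta g_t(i)\Big),\tag{A.1}
$$
$$
G(\pi_t)^2\le4\sum_{i\in\mathsf I}d_t(i)g_t(i)^2+2\delta^2.\tag{A.2}
$$

*Proof.* Drop the index $t$ and write $\pi'=\pi_{t+1}$. At an accepted input, $\log(\pi_i'/\pi_i)-\eta\widehat Q(i,\cdot)$ is constant. Thus $\chi_i=\eta^2g(i)^2$ and $\|\pi_i'-\pi_i\|_1\le\eta g(i)$, so
$$\langle\pi_i'-\pi_i,Q^\pi(i,\cdot)\rangle\ge\eta g(i)^2-\eta\delta g(i).$$
Lemma A.1 and $2H^2\eta\le1/2$ give (A.1).

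For $\tau\in[0,\eta]$, let $\mu_\tau\propto\pi_i\,e^{\tau\widehat Q(i,\cdot)}$. Then $\mu_\tau\ge e^{-\eta H}\pi_i\ge\pi_i/2$, and hence
$$
g(i)^2=\frac1\eta\int_0^\eta\operatorname{Var}_{\mu_\tau}\widehat Q(i,\cdot)\,d\tau\ge\tfrac12\operatorname{Var}_{\pi_i}\widehat Q(i,\cdot).
$$
Since $\operatorname{Var}_{\pi_i}Q^\pi(i,\cdot)\le2\operatorname{Var}_{\pi_i}\widehat Q(i,\cdot)+2\delta^2$, this proves (A.2). ∎

*Proof of Proposition 4.4.* If $g\ge4\delta$, then $g^2/2-\delta g\ge g^2/4$. So (A.1) gives monotonicity. Summing (A.1) over $t$, and using $g<4\delta$ at rejected inputs, gives
$$\frac1T\sum_{t<T}\sum_id_t(i)g_t(i)^2\le\frac4{\eta T}+16\delta^2.$$
For the original actor, the inequality $g^2/2-\delta g\ge g^2/4-\delta^2$ gives the same bound with $4\delta^2$ in place of $16\delta^2$. Apply (A.2) in both cases. ∎

### A.2. Nearly Critical Values of a Polynomial

We use Bézout's inequality [5]: a square system of real polynomial equations has at most as many nondegenerate solutions as the product of its degrees.

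**Lemma A.3.** Let $f$ be a polynomial on $\mathbb R^p$ of degree at most $k$, where $k\ge1$. Let $R\ge1$ and $\beta>0$. Then the set
$$V=\{f(x):\|x\|\le R,\ \|\nabla f(x)\|\le\beta\}$$
has Lebesgue measure at most $18pR^2(2k)^p\beta$.

*Proof.* The map
$$
\Psi(x,\lambda)=x+\tfrac12\beta^{-2}\nabla\|\nabla f(x)\|^2-\lambda\nabla f(x)
$$
from $\mathbb R^{p+1}$ to $\mathbb R^p$ has degree at most $2k$. By Sard's theorem, it has a regular value $b$ with $\|b\|\le1$. Then $\Gamma=\Psi^{-1}(b)$ is a smooth one-dimensional manifold, possibly empty. Let $\Gamma'$ be the part of $\Gamma$ on which $\|x-b\|\le3R$ and $\|\nabla f(x)\|\le3R\beta$.

Almost every $y\in V$ is a regular value of $f$. For such $y$, minimize $\beta^{-2}\|\nabla f(x)\|^2+\|x-b\|^2$ over $f^{-1}(y)$. The minimum is attained and is at most $1+(R+1)^2\le9R^2$. By the Lagrange condition, a minimizer $x$ satisfies $(x,\lambda)\in\Gamma'$ for some $\lambda$. The area formula now gives
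$$
|V|\le\int_{\Gamma'}|df|\le3R\beta\sum_{l=1}^p\int_{\Gamma'}|dx_l|
=3R\beta\sum_{l=1}^p\int_{b_l-3R}^{b_l+3R}\#\big(\Gamma'\cap\{x_l=a\}\big)\,da.
$$
Almost every $a$ is a regular value of $x_l$ on $\Gamma$. For such $a$, the points counted are nondegenerate solutions of $\Psi=b$, $x_l=a$. There are at most $(2k)^p$ of them. ∎

### A.3. Proof of Theorem 4.1

By (A.1), a single step loses at most $\eta\delta^2/2$. This proves the first bound. For the second, we may assume that $\delta\le1$ and $n=|\mathsf I||\mathsf U|$.

**Decreasing steps are nearly critical.** Suppose $J(\pi_{\tau+1})<J(\pi_\tau)$. Then (A.1) and Cauchy–Schwarz give $\sum_id_\tau(i)g_\tau(i)^2\le4\delta^2$. By (A.2),
$$G(\pi_\tau)\le5\delta.\tag{A.3}$$

**A polynomial approximation.** Let $J_m(\pi)=(1-\gamma)\mathbb E^\pi\sum_{k<m}\gamma^kr(X_k,U_k)$. This is a polynomial of degree at most $m$ in the entries of $\pi$, and $|J-J_m|\le\delta$.

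Let $\partial_{i,u}$ denote the derivative in the direction that moves $\pi_i$ toward the point mass at $u$. Mixing in that point mass with weight $\lambda$ changes one of the first $k+1$ actions with probability at most $(k+1)\lambda$, under the natural coupling. Therefore
$$
|\partial_{i,u}(J-J_m)|\le(1-\gamma)\sum_{k\ge m}(k+1)\gamma^k=(m+H)\gamma^m\le2m\delta.
$$
By Lemma A.1, $\partial_{i,u}J=d^\pi(i)\big(Q^\pi(i,u)-\langle\pi_i,Q^\pi(i,\cdot)\rangle\big)$.

For $x\in\mathbb R^{\mathsf I\times\mathsf U}$ and $x_0\in\mathbb R$, define
$$
P(x)(u|i)=x_{iu}^2\Big(2-\sum_vx_{iv}^2\Big),\qquad f(x_0,x)=J_m(P(x))+2\delta x_0.
$$
The degree of $f$ is at most $4m$. At $x=\sqrt\pi$ we have $P(x)=\pi$ and
$$
\frac{\partial P(v|i)}{\partial x_{iu}}=2\sqrt{\pi(u|i)}\,\big(\mathbf 1\{v=u\}-\pi(v|i)\big).
$$
Hence $\partial f/\partial x_{iu}=2\sqrt{\pi(u|i)}\,\partial_{i,u}J_m$. At a decreasing step, (A.3) gives
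$$
\|\nabla f(x_0,\sqrt{\pi_\tau})\|\le2G(\pi_\tau)+4m\sqrt{|\mathsf I|}\,\delta+2\delta\le16m\sqrt n\,\delta=:\beta.
$$

**Conclusion.** Let $J(\pi_t)<y<J(\pi_s)$. Some step $\tau\in[s,t)$ satisfies $J(\pi_{\tau+1})\le y<J(\pi_\tau)$. It loses at most $\eta\delta^2/2\le\delta$, so $|y-J_m(\pi_\tau)|\le2\delta$. Thus $y=f(x_0,\sqrt{\pi_\tau})$ for some $|x_0|\le1$. This point has norm at most $\sqrt{1+|\mathsf I|}\le\sqrt n$.

The whole interval $(J(\pi_t),J(\pi_s))$ therefore lies in the set $V$ of Lemma A.3, with $p=n+1\le2n$, $k=4m$ and $R=\sqrt n$. Consequently,
$$
J(\pi_s)-J(\pi_t)\le72n^{5/2}(8m)^{n+2}\delta\le(40m)^{n+2}\delta,
$$
because $72n^{5/2}\le5^{n+2}$ for $n\ge2$. ∎

## Appendix B. Amplification: Proof of Theorem 4.2

We first analyze a discrete gear train, and then build a POMDP on which FS-NAC follows it.

### B.1. A Gear Train

Given integers $a_1,\dots,a_L\ge200$ and a point $\zeta=(\zeta_0,\dots,\zeta_L)\in\mathbb C^{L+1}$, put $e_j=\zeta_j-\zeta_{j-1}^{a_j}$. Define
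$$
\mathcal T=\Big\{\zeta:\ |e_j|\le\tfrac14\ \text{ for }1\le j\le L,\quad\big||\zeta_L|^2-1\big|\le\tfrac14\Big\},
$$
$$
v_{j-1}(\zeta)=2\,\overline{\zeta_{j-1}}^{\,a_j-1}e_j\quad(1\le j\le L),\qquad v_L(\zeta)=\big(\mathrm i+4(1-|\zeta_L|^2)\big)\zeta_L.
$$
The field $v_{j-1}$ pulls $\zeta_{j-1}$ toward an $a_j$-th root of $\zeta_j$. The field $v_L$ turns $\zeta_L$ around the unit circle. Downward induction on $j$ shows that, on $\mathcal T$,
$$
|\zeta_j|\in[\tfrac34,\tfrac54],\qquad|\zeta_{j-1}|^{a_j},\ |\zeta_{j-1}|^{a_j-1}\in[\tfrac12,\tfrac32].\tag{B.1}
$$

**Lemma B.1.** Let $\sigma_0,\dots,\sigma_L>0$ satisfy $\sigma_j\le2\sigma_{j-1}$ and $a_j\sigma_{j-1}\le1/100$ for $1\le j\le L$. Let $\zeta(0)=(1,\dots,1)$. Suppose that, whenever $\zeta(t)\in\mathcal T$,
$$
\zeta_j(t+1)=\zeta_j(t)+\sigma_jM_j(t)\big(v_j(\zeta(t))+\varrho_j(t)\big),\qquad0\le j\le L,\tag{B.2}
$$
where $|\varrho_j(t)|\le1/100$ and $M_j(t)$ is a diagonal $2\times2$ matrix with diagonal entries in $[1/2,1]$.

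Then $\zeta(t)\in\mathcal T$ for all $t$. With $A=a_1\cdots a_L$, there are angles $\alpha_t$ such that $\alpha_0=0$ and
$$
\frac{\sigma_L}{8A}\le\alpha_{t+1}-\alpha_t\le\frac{3\sigma_L}A,\qquad|\zeta_0(t)-e^{\mathrm i\alpha_t}|\le\frac2{a_1}.
$$

*Proof.* Suppose $\zeta=\zeta(t)\in\mathcal T$. Mark values at time $t+1$ by $+$, and put $\Delta_j=\zeta_j^+-\zeta_j$. By (B.1), $|\Delta_j|\le\sigma_j$ for $j<L$ and $|\Delta_L|\le2\sigma_L$. Every $\sigma_j$ is at most $10^{-4}$.

*The gears do not slip.* Fix $j\ge1$, and put $b=\zeta_{j-1}^{a_j-1}$ and $\tau=a_j\sigma_{j-1}\le1/100$. The binomial theorem and (B.1) give
$$
\big|(\zeta_{j-1}^+)^{a_j}-\zeta_{j-1}^{a_j}-a_jb\Delta_{j-1}\big|\le\tfrac32\big(e^{4\tau/3}-1-\tfrac43\tau\big)\le2\tau^2.
$$
The real-linear map $e\mapsto b\,M_{j-1}(\bar be)$ is symmetric, with eigenvalues in $[1/8,9/4]$. Also $|\Delta_j|\le4\sigma_{j-1}\le\tau/50$. Hence
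$$
|e_j^+|\le\big|e_j-2\tau b\,M_{j-1}(\bar be_j)\big|+\frac{3\tau}{200}+2\tau^2+\frac\tau{50}
\le\frac14\Big(1-\frac\tau4\Big)+0.055\,\tau\le\frac14.
$$

*The last gear turns.* Write $z=\zeta_L$, $s=|z|^2-1$, and drop the index $L$. We have $\langle z,Mz\rangle,\langle\mathrm iz,M(\mathrm iz)\rangle\in[|z|^2/2,|z|^2]$ and $|\langle z,M(\mathrm iz)\rangle|\le|z|^2/4$. From
$$
s^+=s\big(1-8\sigma\langle z,Mz\rangle\big)+2\sigma\langle z,M(\mathrm iz+\varrho)\rangle+|\Delta|^2
$$
we obtain $|s^+|\le\frac14-\frac12\sigma|z|^2+\frac\sigma{40}+4\sigma^2\le\frac14$. Thus $\mathcal T$ is invariant. Moreover,
$$
\langle\mathrm iz,\Delta\rangle\ge\sigma\Big(\frac{|z|^2}4-\frac{|z|}{100}\Big)\ge0.175\,\sigma.
$$
Since $|z||z^+|\le5/4$, the argument of $z$ increases by at least $\sigma/8$.

*The first gear follows.* Let $\phi_j(t)$ be the sum of the principal increments of $\arg\zeta_j$ up to time $t$. Each increment has size at most $\arcsin(8\sigma_j/3)\le3\sigma_j$.

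Since $|e_j|\le|\zeta_j|/3$, the number $\phi_j-a_j\phi_{j-1}$ always lies within $1/2$ of $2\pi\mathbb Z$. It starts at zero and changes by less than one per step, so it stays in $[-1/2,1/2]$. Put $\alpha_t=\phi_L(t)/A$. Telescoping gives
$$|\phi_0(t)-\alpha_t|\le\frac12\sum_{j=1}^L\frac1{a_1\cdots a_j}\le\frac1{a_1}.$$
Finally, $\big||\zeta_0|-1\big|\le1/a_1$ by (B.1). ∎

### B.2. The POMDP

**Constants.** Fix $\epsilon$ and put $\rho=\epsilon/256$. A constant $\Lambda\ge1$, depending only on $\epsilon$, is specified in the proof of Lemma B.3. We then choose an integer $\kappa\ge\max\{200,16\Lambda/\epsilon\}$ sufficiently large, and finally $m_0$ sufficiently large. Both depend only on $\epsilon$.

For $j\ge0$, define
$$
a_j=\max\{\kappa,\lceil(Hj)^{1/5}\rceil\},\qquad N_j=a_j^4,\qquad w_j=w_0\prod_{l=1}^j\frac\Lambda{a_l},\qquad p_j=w_j\gamma^{-4N_j},
$$
where $w_0$ is determined by $\sum_{j\ge0}p_j=1-\epsilon/2$. Since $N_j\le\kappa^4+16(Hj)^{4/5}$ and $\log(1/\gamma)\le2/H$,
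$$
1\le\sum_j\frac{p_j}{w_0}\le\sum_j(\Lambda/\kappa)^j\exp\big(8\kappa^4/H+128j^{4/5}H^{-1/5}\big).
$$
The right side is finite at $H=2$ and decreases to $(1-\Lambda/\kappa)^{-1}$ as $H\to\infty$. So there are $c>0$ and $\gamma_0<1$, depending only on $\epsilon$, such that
$$
2c\le w_0\le1,\qquad\text{and}\qquad w_0\ge1-5\epsilon/8\ \text{ if }\gamma\ge\gamma_0.\tag{B.3}
$$

**Observations and gears.** We use gears $j=\ell,\dots,L$, where $\ell<L$ are chosen below. The notation of Section B.1 applies with gear $\ell$ in the role of gear $0$.

The actions are $\pm1$. The observations are:

- $(j,1)$ and $(j,2)$ for each gear $j$;
- four signals $o_{b,s}$, with $b\in\{1,2\}$ and $s=\pm1$;
- the symbols *blank*, *win* and *lose*.

For a reactive policy, let $x_i=\pi(1|i)-\pi(-1|i)$ and
$$\zeta_j=1+5\big(x_{(j,1)}+\mathrm i\,x_{(j,2)}\big).$$
The uniform policy corresponds to $\zeta=(1,\dots,1)$.

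The two real coordinates $v_{L,1},v_{L,2}$ of $v_L$ are fixed cubic polynomials in $x_{(L,1)},x_{(L,2)}$. Replace each power $x_i^p$ by a product of $p$ independent actions taken at $i$. After scaling, this gives functions $W_1,W_2$ of three actions at each of these two observations, such that
$$|W_b|\le1,\qquad\mathbb E^\pi W_b=v_{L,b}/B_0,$$
where $B_0\ge1$ is an absolute constant.

Put $c_1=\epsilon/(160\Lambda B_0)$ and $\nu=\lfloor(n-18)/4\rfloor$, and define
$$
L=\min\{j\ge1:w_j\le c_1w_0\gamma^m\},\qquad\ell=\max\{0,L-\nu\}.
$$
There are at most $2\nu+9\le n/2$ observations.

**Lemma B.2.** For $m\ge\max\{m_0,H\}$:

(i) $4N_L\le m$ and $L=O_\epsilon(m)$;

(ii) $w_L\ge m^{-1/3}\gamma^m$;

(iii) either $\ell=0$ or $w_\ell\ge2m^{n/100}\gamma^m$.

*Proof.* Minimality of $L$ gives $c_1\gamma^m<w_{L-1}/w_0\le e^{-(L-1)}$. Since $m\ge H$, this implies $HL=O_\epsilon(m)$. Thus $N_L=O_\epsilon(m^{4/5})$, proving (i). Next,
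$$w_L\ge w_{L-1}/a_L\ge c_1w_0\gamma^mm^{-1/4},$$
which proves (ii).

For (iii), note that $a_L^{-L}\le w_L/w_0\le e^{-m/H}$. Hence $HL\ge m/\log m$, and so $a_j/\Lambda\ge m^{1/6}$ for every $j\ge L/2$. If $\ell>0$, there are $\nu-1\ge n/8$ indices strictly between $\ell$ and $L$. At least half of them are at least $L/2$. Therefore
$$
w_\ell=w_{L-1}\prod_{j=\ell+1}^{L-1}\frac{a_j}\Lambda\ge c_1w_0\gamma^mm^{n/96}\ge2m^{n/100}\gamma^m,
$$
where we used $n/96-n/100\ge1/48$. ∎

**Payoffs.** Fix a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi(s)=s$ for $s\le1/2$ and $\psi(s)=1$ for $s\ge1$. Put
$$
h_\ell(\zeta)=1-\psi\big(|\zeta_\ell-1|^2/\rho^2\big),\qquad h_j(\zeta)=1-\psi(|e_j|^2)\quad(\ell<j\le L).
$$

**Dynamics.** There are two absorbing hidden states, and only they emit *win* and *lose*. The reward is one in the winning state and zero elsewhere. At time zero, the environment secretly selects one of the following branches. A branch that does not end in a win ends in a loss.

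1. **Test $j$**, for $\ell\le j\le L$, has probability $p_j$. It shows $(j-1,1),(j-1,2),(j,1),(j,2)$ cyclically for $4N_j$ steps, starting at a uniformly random position. For $j=\ell$, the first two symbols are replaced by blanks. At time $4N_j$ it wins with probability $h_j(\widehat\zeta)$, where $\widehat\zeta$ is computed from the empirical means of the actions in place of the $x_i$.

2. **Reference $b$**, for $b\in\{1,2\}$, has probability $p_{\rm R}=\epsilon/8$. It shows $(L,1)$ and $(L,2)$ alternately for six steps, starting at a uniformly random one. At time $6$ it shows $o_{b,s}$ for an independent uniform sign $s$. At time $7$ it wins with probability $(1+sW_b)/2$.

3. **Delay $b$**, for $b\in\{1,2\}$, has probability $p_{\rm D}=10\Lambda B_0w_L\gamma^{-m-1}$. It shows $(L,b)$ at time zero and stores the action $u$. It then shows blanks, followed by $o_{b,u}$ at time $m$. At time $m+1$ it wins with probability $1/2$.

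The choice of $L$ gives $p_{\rm D}\le\epsilon/8$, so these probabilities sum to at most one. With the remaining probability, the process starts in the losing state.

The hidden state records the branch, the clock, the starting position, and the required actions, signs or running sums. By Lemma B.2(i), $O_\epsilon(m^6)\le m^7$ states suffice.

Actions at observations other than $(j,b)$ have no effect. Reference and delay branches win with probability $1/2$ under every policy. Hence
$$
J=J_*+\sum_{j=\ell}^Lw_jf_j,\qquad f_j=\mathbb E^\pi h_j(\widehat\zeta),\tag{B.4}
$$
where $J_*\in[0,\epsilon/4]$ does not depend on $\pi$.

### B.3. FS-NAC Follows the Gear Train

**Lemma B.3.** The iterates of FS-NAC satisfy the hypotheses of Lemma B.1 for gears $\ell,\dots,L$, with $\sigma_L\ge\eta w_L$. Moreover, for every policy,
$$|J-J_*-w_\ell h_\ell(\zeta)|\le w_\ell\epsilon/8.\tag{B.5}$$

*Proof.* **Step 1: The true gradient.** Let $h$ be a smooth function on $[-1,1]^4$ whose first and second partial derivatives are bounded by $K_1$ and $K_2$. Let $f(x)=\mathbb Eh(\widehat x)$, where each coordinate $\widehat x_i$ averages $N$ signs with mean $x_i$, and all signs are independent.

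Differentiating the product law gives $\partial_if(x)=\mathbb E\,\partial_ih(\widetilde x)$. Here $\widetilde x$ is obtained from $\widehat x$ by replacing one sign in coordinate $i$ with an independent uniform variable on $[-1,1]$. Since $\mathbb E|\widehat x_i-x_i|\le N^{-1/2}$,
$$
|f-h|\le\frac{4K_1}{\sqrt N},\qquad|\partial_if|\le K_1,\qquad|\partial_if-\partial_ih|\le\frac{6K_2}{\sqrt N}.\tag{B.6}
$$
For $h_\ell$ we can take $K_1=O(1/\rho)$. Also $N_\ell\ge\kappa^4$ and $\sum_{j>\ell}w_j\le2\Lambda w_\ell/\kappa$. This proves (B.5) for large $\kappa$.

Now let $j>\ell$. On the whole cube, $|\zeta_j|\le8$. The derivatives of $h_j$ vanish unless $|e_j|\le1$, in which case $|\zeta_{j-1}|^{a_j}\le9$. Hence $K_2=O(a_j^2)$. Since $N_j=a_j^4$, (B.6) gives $\|\nabla f_j-\nabla h_j\|=O(1)$, with an absolute constant.

Write $\nabla_j$ for the gradient with respect to $\zeta_j\in\mathbb R^2$. On $\mathcal T$ we have $h_j=1-|e_j|^2$, so
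$$\nabla_{j-1}h_j=a_jv_{j-1},\qquad\nabla_jh_j=-2e_j.$$
Use (B.4), together with $w_{j+1}a_{j+1}=\Lambda w_j$ and $w_{j+1}\le w_j$. On $\mathcal T$ we obtain
$$
|\nabla_jJ-\Lambda w_jv_j|\le B_1w_j\quad(\ell\le j<L),\qquad|\nabla_LJ|\le B_1w_L.\tag{B.7}
$$
The constant $B_1=O(1/\rho)$ does not depend on $\Lambda$ or $\kappa$. We take $B_1\ge1$ and set $\Lambda=200B_1$.

**Step 2: The critic's bias.** Both observations of gear $j$ have the same expected discounted number of visits, denoted by $D_j$. It does not depend on the policy, and $d^\pi((j,b))=D_j/H$. Put
$$\overline N_j=\tfrac14\sum_{k=1}^{4N_j}\gamma^{-k}\ge N_j.$$
This sequence is nondecreasing, and
$$
D_j=w_j\overline N_j+w_{j+1}\overline N_{j+1}\quad(j<L),\qquad w_L\overline N_L\le D_L\le H.\tag{B.8}
$$

The absorbing states are observed, so $Q_m^\pi=q^\pi$ there. A rollout that starts in a test branch, in a reference branch, or at a signal is absorbed within $m$ steps. Such rollouts contribute nothing to (3.2). Thus $Q_m^\pi=Q^\pi$ at all signals and at all gears $j<L$.

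The signal $o_{b,s}$ receives discounted visit mass $p_{\rm R}\gamma^6/2$ from its reference branch and $p_{\rm D}\gamma^m\pi(s|(L,b))$ from its delay branch. Let $\beta_{b,s}$ be the share of the reference branch. Then
$$
Q_m^\pi(o_{b,s},\cdot)=\frac{\gamma H}2\Big(1+s\beta_{b,s}\frac{v_{L,b}}{B_0}\Big),\qquad
1-\beta_{b,s}\le\frac{160\Lambda B_0w_L}{\epsilon\gamma^7}\le\frac1{400}.
$$
The last inequality holds for large $\kappa$, because $w_L\le\Lambda/\kappa$.

In a delay branch, however, the true value at the signal is $\gamma H/2$. Given the observation $i=(L,b)$, this branch has conditional probability $p_{\rm D}/D_L$. So (3.2) yields the exact bias
$$
(Q_m^\pi-Q^\pi)(i,u)=\gamma^m\,\frac{p_{\rm D}}{D_L}\,\frac{\gamma H}2\,u\beta_{b,u}\frac{v_{L,b}}{B_0}
=\frac{5H\Lambda w_L}{D_L}\,u\beta_{b,u}v_{L,b}.\tag{B.9}
$$

**Step 3: The update.** Write $x_i=\tanh\theta_i$. The actor adds $\frac\eta2\big(Q_m^\pi(i,1)-Q_m^\pi(i,-1)\big)$ to $\theta_i$. By Lemma A.1,
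$$
\tfrac12\big(Q^\pi(i,1)-Q^\pi(i,-1)\big)=\frac1{d^\pi(i)}\frac{\partial J}{\partial x_i}.
$$
On $\mathcal T$ we have $|x_i|\le0.45$ at every gear observation, and $\theta_i$ changes by at most $\eta H/2\le1/16$. By the mean value theorem, the change in $x_i$ equals the change in $\theta_i$ times a factor in $[1/2,1]$.

Let $\beta$ be the diagonal matrix with entries $(\beta_{b,1}+\beta_{b,-1})/2$. Passing to the coordinates $\zeta_j$ and using (B.9), we get
$$
\zeta_j^+-\zeta_j=\frac{25\eta H}{D_j}\,M_j\big(\nabla_jJ+\mathbf 1\{j=L\}\,\Lambda w_L\beta v_L\big),
$$
with $M_j$ as in Lemma B.1. By (B.7) and $|v_L|\le2$, this has the form (B.2), with
$$
\sigma_j=\frac{25\eta H\Lambda w_j}{D_j},\qquad|\varrho_j|\le\frac1{200}+\frac2{400}=\frac1{100}.
$$
Finally, (B.8) gives $\sigma_L\ge\eta w_L$ and, for $\ell<j\le L$,
$$
\frac{\sigma_j}{\sigma_{j-1}}\le\frac{\overline N_{j-1}}{\overline N_j}+\frac{w_j}{w_{j-1}}\le2,\qquad
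a_j\sigma_{j-1}\le\frac{25\eta Ha_j^2}{N_j}\le\frac{25}{\kappa^2}\le\frac1{100}.\qquad∎
$$

### B.4. Proof of Theorem 4.2

Apply Lemma B.1 with $A=a_{\ell+1}\cdots a_L$, and put $\omega=\sigma_L/A\le1/(3\kappa)$. The angle $\alpha_t$ increases by between $\omega/8$ and $3\omega$ at each step, and
$$|\zeta_\ell(t)-e^{\mathrm i\alpha_t}|\le2/\kappa\le\rho$$
for large $\kappa$.

**High values.** At time zero, $h_\ell=1$. Whenever $\alpha_t$ has just passed a multiple of $2\pi$, we have $|\zeta_\ell(t)-1|\le3/\kappa$. Then $h_\ell\ge1-\epsilon/8$ for large $\kappa$. By (B.5),
$$
\min\Big\{J(\pi_0),\ \limsup_{t\to\infty}J(\pi_t)\Big\}\ge J_*+w_\ell(1-\epsilon/4).\tag{B.10}
$$

**Low values.** We have $h_\ell=0$ unless $|\zeta_\ell-1|<\rho$. That condition forces $|e^{\mathrm i\alpha_t}-1|<2\rho$, so $\alpha_t$ lies within $4\rho$ of $2\pi\mathbb Z$.

Each such arc contains at most $64\rho/\omega+1\le65\rho/\omega$ iterates. The first $T$ iterates meet at most $3\omega T/(2\pi)+2$ arcs. The times with $h_\ell>0$ therefore have upper density at most $32\rho=\epsilon/8$. By (B.5),
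$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}J(\pi_t)\le J_*+w_\ell\epsilon/4.\tag{B.11}
$$

**Part (a).** The right sides of (B.10) and (B.11) differ by at least $w_\ell/2$. Hence $J(\pi_t)$ does not converge. By (B.3) and Lemma B.2(iii),
$$w_\ell/2\ge\min\{c,\ m^{n/100}\gamma^m\}.$$

**Part (b).** Since $w_\ell\le1$, Lemma B.2(iii) forces $\ell=0$. The three displayed claims follow from (B.3), (B.10), (B.11) and $0\le J_*\le\epsilon/4$.

Let $t$ be the first time at which $\alpha_t\ge4\rho$. Then $h_0=0$, so $J(\pi_t)\le\epsilon$. Also
$$t\le\frac{32\rho}\omega+1\le\frac1\omega\le\frac A{\eta w_L}.$$
For large $\kappa$, every $a_j$ satisfies $a_j\le(a_j/\Lambda)^{1+\epsilon}$. Thus $A\le w_L^{-(1+\epsilon)}$. By Lemma B.2(ii),
$$
t\le\frac{w_L^{-(2+\epsilon)}}\eta\le\frac{m\gamma^{-(2+\epsilon)m}}\eta.\qquad∎
$$

**Remark B.4 (Exploration).** Every action has probability at least $1/4$ throughout the run. Indeed, $|x_i|\le0.45$ at gear observations, and the policy stays uniform elsewhere. Visit frequencies of gears and blanks do not depend on the policy, and those of signals vary by less than a factor of two. The reference branches give each absorbing state visitation mass at least $\epsilon\gamma^7/8$. Consequently, for every reactive policy $\pi$ and every $t$,
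$$
\max_{i,u}\frac{d^\pi(i)\,\pi(u|i)}{d^{\pi_t}(i)\,\pi_t(u|i)}=O(1/\epsilon).
$$
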